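# LARGE ACTIONS IN NONLINEAR SEMI-BANDITS: THE OVERLAP THRESHOLD AND POLYNOMIAL REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an adversarial nonlinear semi-bandit, the learner picks $K$ of $N$ arms, sees their outcomes, and earns a known function $g$ of their sum. Existing matching rates treat $K$ as a constant, and their exponents are the same whether the learner sees the outcomes or only the sum. We show that the two kinds of feedback part ways at $K\approx\sqrt N$. For all $N\ge2K$, bounded links of degree $n$ take $\exp\Theta(n\log(1+nN/K^2))$ rounds to learn, up to a factor $\log\binom NK$. With only the exact sum, they take at least $(N/K)^{\Omega(n)}/K$ rounds. Above the threshold, coordinates can therefore reduce an exponential horizon to $O(N)$. For multinomial-logit, $K$-max and arbitrary ranking-based rewards, we obtain regret $O(NT^{1-cK/N})$ with no approximation factor. Finally, when $N=O(K)$, we characterize the measurable links that admit regret $\mathrm{poly}(K)\,T^{1-\Omega(1)}$. The criterion is a multiscale approximation condition. At their natural scale, the probit link satisfies it and the logistic link does not.

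## 1 INTRODUCTION

A semi-bandit observation concerns the chosen action, but it is also a sample from every action that overlaps it. For a linear reward, one shared arm gives an unbiased estimate. For a nonlinear reward, the shared arms must be extrapolated to the whole action. This paper determines the cost of that extrapolation.

Two papers set the stage. Han et al. (2021) studied noisy scalar feedback with fixed $K$. They found regret $\widetilde\Theta(\sqrt{N^nT})$ for links of degree $n<K$, and $\Theta(\sqrt{N^KT})$ for links such as the multinomial logit (MNL). Anonymous (2026) showed that these exponents persist when all selected outcomes are revealed, and found the dependence on amplitudes for positive polynomial mixtures. That work leaves three matters open: the dependence on $K$, general links, and whether coordinates are worth more than their noiseless sum.

All three turn on $\kappa=K^2/N$, the expected overlap of two random actions. An analysis with fixed $K$ sees only the limit $\kappa\to0$.

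**The price of degree.** Let $T_{\rm SB}(n)$ and $T_{\rm AG}(n)$ be the numbers of rounds needed to learn all degree-$n$ links to constant accuracy, under semi-bandit and exact-aggregate feedback. Put $\Lambda(n)=n\log(1+n/\kappa)$. Theorem 5 gives, with universal constants,

$$c\,e^{c\Lambda(n)}\le T_{\rm SB}(n)\le C e^{C\Lambda(n)}\log\binom NK,\qquad T_{\rm AG}(n)\ge\frac cK\Big(\frac NK\Big)^{cn}.$$

The two horizons are polynomially related when $K\le N^{1/2-\alpha}$. They can be exponentially far apart when $K\ge N^{1/2+\alpha}$.

**Polynomial regret for choice models.** Suppose the reward is the revenue of the top-ranked selected arm. We obtain regret $CNT^{1-cK/N}$ against adversarial rankings and revenues (Theorem 7). This covers MNL and $K$-max rewards. With exact aggregates, the MNL link has regret $T^{1-O(1/\log K)}$ up to horizon $e^{\sqrt K}$.

**Every link.** We define a multiscale approximation error $\mathcal E_L(g)$. When $N=O(K)$, it bounds the per-round minimax regret of every measurable link from both sides, at $L=\Theta(\log T)$ and up to polynomial terms (Theorem 8). This yields a necessary and sufficient condition for polynomial regret.

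**Contribution and positioning.** Table 1 lists the closest results. For max rewards, the polynomial adversarial guarantee of Pasteris et al. (2024) competes with a $1-1/e$ fraction of the optimum. Cesa-Bianchi & Papini (2026) prove lower bounds exponential in $K$ for a choice model with winner feedback.

Several of our tools have precedents. The exponent $K/N$ in Theorem 7 is that of lossy population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). Its proof uses the small-error approximation of OR (Kahn et al., 1996; Buhrman et al., 1999). The lower bound in Theorem 8 is a real-valued, multiscale relative of the indistinguishability bounds of Bogdanov et al. (2019). Our aggregate lower bounds use the orthogonality argument of Blum et al. (1994). Noise shared by all arms appears in Cohen et al. (2017), and contour bounds for centered symmetric polynomials appear in Han & Niles-Weed (2026).

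Table 1: Closest results.

| Work | Result and distinction |
|---|---|
| Simchowitz et al. (2016); Han et al. (2021) | Dependence hides the best set. **Here:** the cost of hiding at constant amplitude, for all $N\ge2K$. |
| Anonymous (2026) | Parity lower bounds and Möbius upper bounds. They match on positive mixtures up to factors exponential in $K$. **Here:** universal constants in the exponent, separation from exact aggregates, and arbitrary links when $N=O(K)$. |
| Vinayak et al. (2019) | A degree-$n$ Chebyshev polynomial of a coin's bias has an unbiased estimator from $m$ tosses bounded by $(m+1)e^{n^2/m}$. **Here:** a counterpart for real-valued populations sampled without replacement. |

## 2 Problem Setup and Background

### 2.1 Model and feedback

Throughout, $N\ge2K\ge4$. An action is a $K$-subset of $[N]$, and there are $M=\binom NK$ actions. An oblivious adversary fixes $v_1,\dots,v_T\in[0,1]^N$. For an outcome vector $v$, write $z_S=\sum_{i\in S}v_i$. Action $S$ earns $g(z_S)$, where the link $g:[0,K]\to[0,1]$ is known and Borel measurable.

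Semi-bandit feedback reveals $v_S=(v_i)_{i\in S}$. Exact-aggregate feedback reveals $z_S$. We write $\mathfrak R_{\rm SB}(g,T)$ and $\mathfrak R_{\rm AG}(g,T)$ for the minimax expected regrets against the best fixed action.

The letters $c,C$ denote positive universal constants that may change between occurrences. Set

$$\kappa=K^2/N,\qquad \Lambda(n)=n\log(1+n/\kappa).$$

The function $\Lambda$ is increasing and satisfies $\Lambda(n)\le n^2/\kappa$. For $0<a\le1$, we have $a^2\Lambda(n)\le\Lambda(an)\le a\Lambda(n)$.

### 2.2 Approximation notation

Let $E_n(g;I)$ be the uniform distance on an interval $I$ from $g$ to the polynomials of degree at most $n$, and let $E_n(g)=E_n(g;[0,K])$. We write $\Delta_h^sg(x)=\sum_j(-1)^{s-j}\binom sjg(x+jh)$. The *$\beta$-ellipse* of $[-1,1]$ is the region bounded by $\theta\mapsto\cos(\theta+i\beta)$. For other intervals, take its affine image.

We use three classical facts. For the first two, see Trefethen (2013) and Cheney (1966).

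- **Bernstein.** A degree-$n$ polynomial bounded by $1$ on $I$ is bounded by $e^{\beta n}$ on the $\beta$-ellipse. A function $f$ that is analytic and bounded by $B$ on that ellipse has $E_n(f;I)\le2Be^{-\beta n}/\beta$.
- **Jackson.** If $n\ge2L$, then $E_n(f;[0,1])\le(C/n)^L\|f^{(L)}\|_\infty$. For $L=1$, a Lipschitz bound suffices.
- **Maclaurin.** The expected product of $k$ numbers drawn without replacement from a nonnegative list is at most the $k$-th power of the list's mean.

### 2.3 Exact-aggregate benchmark

A degree-$n$ polynomial of $z_S$ is linear in the indicators of the $n$-subsets of $S$. A bounded linear bandit with $M$ actions in dimension $D$ has regret $O(\sqrt{DT\log M})$ (Bubeck et al., 2012). Hence, as in Anonymous (2026, Appendix C),

$$\mathfrak R_{\rm AG}(g,T)\le2TE_n(g)+C\sqrt{\binom NnT\log M},\qquad1\le n\le K.\tag{1}$$

## 3 Hiding a Phase among Identical Arms

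All our lower bounds tilt a null environment in favor of a random action.

**Lemma 1 (Planting).** *Let $P_0$ be a probability space carrying an outcome vector $v$, and let $O_S$ be the feedback of action $S$. Let $A$ be an independent random action. For each value of $A$, let $\psi_A$ be a mean-zero random variable under $P_0$ with $|\psi_A|\le1$. Suppose that*

*(a) every value of $A$ maximizes $\mathbb E_0\,g(z_S)$ over actions $S$;*

*(b) $\mathbb E_0[\psi_Ag(z_A)]\ge\delta$ for every value of $A$;*

*(c) $\mathbb E_A\|\mathbb E_0[\psi_A\mid O_S]\|_2^2\le q$ for every action $S$.*

*Then the minimax regret under this feedback is at least $\frac T2(\delta-\sqrt{qT})$.*

For a bounded link of degree much smaller than $K$, a parity of individual arms changes the reward very little. We instead make groups of arms identical, so that one hidden bit moves the sum a long way. A common random offset makes all actions equally good under the null.

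Larger groups amplify each bit. They also let the learner inspect a larger share of the bits, by taking one arm from each of $K$ groups. Balancing these effects produces $\Lambda$.

**Proposition 2 (Oscillating links).** *For an integer $2\le s\le K$, let $g_s(z)=\frac12+\frac14\cos(2\pi sz/K)$. Then*

$$\mathfrak R_{\rm SB}(g_s,T)\ge\frac T{32}\ \text{ if }\ T\le\frac{e^{c\Lambda(s)}}{256},\qquad\mathfrak R_{\rm AG}(g_s,T)\ge\frac T{32}\ \text{ if }\ T\le\frac{(N/K)^{s/8}}{2048K}.$$

Appendix A proves both statements.

## 4 Overlapping Actions and Matching Horizons

### 4.1 Extrapolating from a subsample

A uniformly random action meets each fixed action in a uniformly random subset, of mean size $\kappa$. The next lemma turns that subset into a reward estimate.

**Lemma 3 (Bounded extrapolation).** *Let $1\le n\le m\le K$, and let $p$ be a polynomial of degree at most $n$ with $|p|\le1$ on $[0,K]$. There is a symmetric $\phi:[0,1]^m\to\mathbb R$ such that, for every $v\in[0,1]^K$ and a uniform $m$-subset $R\subseteq[K]$,*

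$$\mathbb E\,\phi(v_R)=p\Big(\sum_{i=1}^Kv_i\Big),\qquad\|\phi\|_\infty\le4e^{Cn^2/m}.$$

The bound does not depend on $K$. The estimator is an importance-weighted sum of the Möbius coefficients used by Anonymous (2026). Bounding its terms separately discards large cancellations between interaction orders. We keep these cancellations by expanding around the sample mean, which is legitimate because the symmetric unbiased estimator is unique.

**Theorem 4 (Overlap upper bound).** *For every link and every integer $n\ge1$,*

$$\mathfrak R_{\rm SB}(g,T)\le2TE_n(g)+Ce^{C\Lambda(n)}(\log M)^{1/3}T^{2/3}.$$

### 4.2 The price of degree

Let $T_{\rm SB}(n)$ be the least $T\ge1$ such that $\mathfrak R_{\rm SB}(g,T)\le T/100$ for all polynomial links of degree at most $n$. Define $T_{\rm AG}(n)$ in the same way.

**Theorem 5 (Learning horizons).** *For all $N\ge2K$ and $40\le n\le K$,*

$$c\,e^{c\Lambda(n)}\le T_{\rm SB}(n)\le Ce^{C\Lambda(n)}\log M,$$

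$$\frac cK\Big(\frac NK\Big)^{cn}\le T_{\rm AG}(n)\le C\binom Nn\log M.$$

The semi-bandit exponent has three regimes. It is bounded for $n\le\sqrt\kappa$, of order $n^2/\kappa$ for $\sqrt\kappa\le n\le2\kappa$, and of order $n\log(n/\kappa)$ beyond. Appendix B contains the proofs.

## 5 An Exponential Feedback Separation

Fix $\alpha>0$ and let $N$ grow. If $K\le N^{1/2-\alpha}$, then $\Lambda(n)\ge2\alpha n\log N$, so both horizons are $N^{\Theta_\alpha(n)}$. If $K\ge N^{1/2+\alpha}$ and $n=\lfloor K/\sqrt N\rfloor$, then $\Lambda(n)\le1$, so

$$T_{\rm SB}(n)=O(N),\qquad T_{\rm AG}(n)\ge\exp(\Omega(N^\alpha)).$$

For Lipschitz links, the same bounds determine the semi-bandit regret up to a constant factor.

**Corollary 6 (Lipschitz links).** *Let $\mathcal L$ be the class of $(1/K)$-Lipschitz links. If $N^6\le T\le M^c$, then*

$$\sup_{g\in\mathcal L}\mathfrak R_{\rm SB}(g,T)=\Theta\Big(\frac T{\Lambda^{-1}(\log T)}\Big),\qquad\frac{cT\log(N/K)}{\log T}\le\sup_{g\in\mathcal L}\mathfrak R_{\rm AG}(g,T)\le\frac{CT\log N}{\log T}.$$

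For example, take $K\approx N^{3/4}$ and $T=N^a$ with fixed $a\ge6$. The per-round regret is $\Theta(N^{-1/4}/\sqrt{\log N})$ with coordinates and $\Theta(1)$ without them.

**Choice models.** In a *top-choice* problem, the adversary fixes for each round a strict ranking of the arms and a revenue in $[0,1]$ for each arm. An action earns the revenue of its first-ranked arm. The feedback is the relative ranking and the revenues of the selected arms. The $K$-max reward $\max_{i\in S}v_i$ is a special case.

**Theorem 7 (Top-choice and MNL rewards).**

*(i) Top-choice problems have minimax regret at most $CNT^{1-cK/N}$. The same bound holds for the rewards $\sum_{i\in S}\rho_iv_i/(1+z_S)$ under semi-bandit feedback, with known revenues $\rho_i\in[0,1]$.*

*(ii) For $g(z)=z/(1+z)$, $K\ge C$ and $2\le T\le e^{\sqrt K}$,*

$$\mathfrak R_{\rm AG}(g,T)\ge\tfrac1{32}T^{1-12/\log K}.$$

Thus, when $N=O(K)$, the MNL link admits regret $\mathrm{poly}(K)T^{1-\Omega(1)}$ with coordinates and admits no such bound with exact aggregates. Appendix C gives the proof.

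## 6 Every Link When Actions Are Large

The global error $E_n(g)$ does not decide whether an individual link is learnable. The right quantity treats each distance from the endpoints separately. For an integer $L\ge0$, let $n_L(y)=\lfloor\sqrt{L(L+y)}\rfloor$ and $\tilde g(z)=g(K-z)$. Define

$$\mathcal E_L(g)=\sup_{0<y\le K}\ \max_{f\in\{g,\tilde g\}}E_{n_L(y)}\big(f;[y/4,3y/4]\big).$$

This quantity is nonincreasing in $L$ and is at most $1$.

**Theorem 8 (Two-sided bound for every link).** *For every link $g$,*

$$\frac T{76K^2}\,\mathcal E_{\lceil C\log(KT)\rceil}(g)-1\ \le\ \mathfrak R_{\rm SB}(g,T)\ \le\ 2T\,\mathcal E_{\lfloor c(K/N)\log T\rfloor}(g)+CNT^{1-cK/N}.$$

*The upper bound holds for all $T$. The lower bound holds whenever $\lceil C\log(KT)\rceil\le K/2$.*

For the upper bound, we split the link into a polynomial and two top-choice rewards, one for each endpoint. For the lower bound, we plant a dual witness of the approximation error at one scale.

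**Corollary 9 (Characterization of polynomial regret).** *Fix $r\ge2$. For each $K\ge2$, let $g_K$ be a link on $[0,K]$, and let $2K\le N_K\le rK$. The following are equivalent.*

1. *There are $a,b>0$ such that $\mathfrak R_{\rm SB}(g_K,T)\le K^aT^{1-b}$ for all $K$ and $T$.*
2. *There are $a,b>0$ such that $\mathcal E_L(g_K)\le K^ae^{-bL}$ for all $K$ and $1\le L\le K/2$.*

**Two pairs of examples.** The links $\sqrt{z/K}$ and $\min\{2z/K,1\}$ are both increasing and concave, and both have $E_n=\Theta(1/n)$. The first admits polynomial regret and the second does not.

Next, put $x=(z-K/2)/\sqrt K$, and let $\Phi$ be the standard normal distribution function. The probit link $\Phi(x)$ admits polynomial regret, while the logistic link $1/(1+e^{-x})$ does not. Appendix D proves all the claims of this section.

## 7 Scope and Limitations

Our policies keep one weight per action and are not computationally efficient. The bounds match up to constants in the exponents, which we have not optimized. The exponents for $T_{\rm AG}$ match when $K\le N^{1-\Omega(1)}$ and may differ by a logarithm otherwise.

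Theorem 5 covers all $N\ge2K$, but the characterization of individual links requires $N/K$ to be bounded. In particular, we do not know whether the exponent $K/N$ in Theorem 7 is optimal as $N/K$ grows.

## A Planting and the Oscillating Lower Bounds

### A.1 Proof of Lemma 1

Under alternative $A$, draw the rounds independently from $P_A=(1+\psi_A/2)P_0$. The feedback $O_S$ then has density $1+u/2$ relative to the null, where $u=\mathbb E_0[\psi_A\mid O_S]$ has mean zero. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the one-round divergence from the null to the alternative is at most $\|u\|_2^2/4$.

The null law of the history does not depend on $A$. By the chain rule and (c), the divergence between histories averages to at most $qT/4$. By Pinsker's and Jensen's inequalities, their total variation distance averages to at most $\sqrt{qT}/2$.

Let $\mu$ be the maximum in (a). The learner's total reward is a $[0,T]$-valued function of the history, with null mean at most $T\mu$. Its mean under the alternatives therefore averages to at most $T\mu+T\sqrt{qT}/2$. Action $A$ earns at least $T(\mu+\delta/2)$ in expectation. These environments are mixtures of oblivious sequences, so the difference bounds the minimax regret from below. □

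For aggregate feedback we use the following form of Bessel's inequality. If $z_S$ takes at most $D$ values, conditioning on it is an orthogonal projection of rank at most $D$. Hence, for pairwise orthogonal $f_j$,

$$\sum_j\|\mathbb E_0[f_j\mid z_S]\|_2^2\le D\max_j\|f_j\|_2^2.\tag{2}$$

### A.2 Proof of Proposition 2

**Construction.** Put $\omega=2\pi s/K$ and $b_0=\lceil K/s\rceil\le2K/s$. Let $a=\pi/(\omega b_0)\le1/2$. Fix an integer $1\le b\le b_0$.

Split $K$ of the arms into $k=\lfloor K/b\rfloor$ groups of size $b$ and a remainder $F$. Form as many further groups of size $b$ as possible from the other $N-K$ arms. With $G$ the total number of groups,

$$k\ge K/(2b),\qquad G\ge N/(2b),\qquad G\ge\lfloor N/K\rfloor k.$$

Draw $\theta$ uniformly from $\{0,\frac1{4s},\frac2{4s},\frac3{4s}\}$, and draw an independent fair bit $x_j$ for each group. Arms in group $j$ have value $\theta+ax_j$. Ungrouped arms have value $\theta$. All values lie in $[0,1]$.

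Let $A$ consist of $F$ and $k$ uniformly chosen groups, and set $\psi_A=\cos(\omega z_A)$. The phase $\omega K\theta$ is uniform on $\{0,\pi/2,\pi,3\pi/2\}$. Thus $\cos(\omega z_S)$ has mean $0$ and second moment $1/2$ for every $S$. Conditions (a) and (b) hold with $\delta=1/8$, so the regret is at least $T/32$ whenever $qT\le1/256$.

**Semi-bandit feedback.** Let $b_1=\max\{1,\lfloor N/(4K)\rfloor\}\ge N/(8K)$, and choose $b=\min\{b_0,b_1\}$. An action $S$ touches a fraction $f\le K/G$ of the groups. Here $f\le1/2$, because either $b=1$ and $G=N$, or $b\le N/(4K)$.

Condition on $\theta$ and on the bits of the touched groups. These determine $v_S$. Each untouched group of $A$ multiplies the modulus of the conditional mean of $e^{i\omega z_A}$ by $\cos(\pi b/(2b_0))$. By Maclaurin's inequality, the left side of (c) is at most

$$\Big(f+(1-f)\cos^2\frac{\pi b}{2b_0}\Big)^k.$$

If $b=b_1$, this is at most $\exp(-kb^2/(2b_0^2))\le\exp(-s^2/(128\kappa))$. If $b=b_0$, it equals $f^k\le\min\{1/2,4\kappa/s\}^{s/4}$. In both cases (c) holds with $q=e^{-c\Lambda(s)}$.

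**Aggregate feedback.** Choose $b=b_0$. Then $\psi_A=\cos(\omega K\theta)\prod_j(-1)^{x_j}$, where the product runs over the groups of $A$. These $\binom Gk$ functions are orthogonal. The sum $z_S$ takes at most $4(K+1)\le8K$ values. Since $\binom Gk\ge\lfloor N/K\rfloor^{s/4}\ge(N/K)^{s/8}$, inequality (2) gives (c) with $q=8K(N/K)^{-s/8}$. □

## B Extrapolation and Matching Horizons

### B.1 Proof of Lemma 3

**A family of estimators.** Let $\partial$ denote differentiation, so that $e^{x\partial}$ translates a polynomial by $x$. Put $w_j=\binom Kj/\binom mj\le(eK/m)^j$. For $a\in[0,1]$, define

$$\phi_a(u)=\sum_{U\subseteq[m]}w_{|U|}\Big[\prod_{i\in U}\big(e^{(u_i-a)\partial}-1\big)p\Big](Ka).$$

Each factor lowers the degree, so terms with $|U|>n$ vanish. A fixed $j$-subset of $[K]$ lies in $R$ with probability $1/w_j$. Therefore

$$\mathbb E\,\phi_a(v_R)=\Big[\prod_{i=1}^Ke^{(v_i-a)\partial}p\Big](Ka)=p\Big(\sum_iv_i\Big).$$

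**The center does not matter.** The difference $\phi_a-\phi_0$ is symmetric and has mean zero for every $v$. We show that it vanishes, by induction on the number $j\ge0$ of nonzero arguments. Take $v=(u_1,\dots,u_j,0,\dots,0)$. Samples that miss one of the first $j$ coordinates contribute zero by induction. All other samples give the same value, which must therefore be zero.

We may thus set $\phi=\phi_0$ and bound $\phi(u)$ using the center $a=\frac1m\sum_iu_i$. Write $x_i=u_i-a$ and $\sigma^2=a(1-a)$. Then $\sum_ix_i=0$ and $\sum_ix_i^2\le m\sigma^2$. If $\sigma=0$, then $\phi(u)=p(Ka)$ and we are done. Assume $\sigma>0$.

**Derivatives of $p$.** For $x\in(-1,1)$,

$$|\cos(\theta+i\beta)-x|^2=(\cos\theta-x\cosh\beta)^2+(1-x^2)\sinh^2\beta\ge(1-x^2)\beta^2.$$

Bernstein's growth bound therefore gives $|p(Ka+\zeta)|\le\exp(n|\zeta|/(K\sigma))$ for all complex $\zeta$. Cauchy's estimate at radius $jK\sigma/n$ yields

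$$|p^{(j)}(Ka)|\le\rho^j,\qquad\rho=\frac{en}{K\sigma}.\tag{3}$$

**Cancellation between orders.** For complex $t,\zeta$ with $|t|\ge1$, we claim that

$$|1+t(e^\zeta-1)|\le\exp\big(\mathrm{Re}(t\zeta)+3|t\zeta|^2\big).\tag{4}$$

If $|t\zeta|\le1$, then $w=t(e^\zeta-1)$ satisfies $|w-t\zeta|\le|t\zeta|^2$ and $|w|\le2|t\zeta|$. Now use $|1+w|\le\exp(\mathrm{Re}\,w+|w|^2/2)$. If $|t\zeta|>1$, the left side is at most $1+|t|(e^{|\zeta|}-1)\le e^{|t\zeta|}$, which also suffices.

Let $e_j(\lambda)$ be the coefficient of $t^j$ in $\prod_i(1+t(e^{\lambda x_i}-1))$, and let $\Psi=\sum_jw_je_j$. Then $\phi(u)=[\Psi(\partial)p](Ka)$. Apply (4) to each factor on the circle $|t|=2eK/m$. The linear terms cancel because $\sum_ix_i=0$. Cauchy's estimate gives

$$w_j|e_j(\lambda)|\le2^{-j}\exp\big(12e^2K^2\sigma^2|\lambda|^2/m\big).$$

Finally, bound the Taylor coefficients of $\Psi$ on the circle $|\lambda|=2\rho$ and use (3):

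$$|\phi(u)|\le2\max_{|\lambda|=2\rho}|\Psi(\lambda)|\le4\exp(48e^4n^2/m).\qquad\square$$

### B.2 From estimators to regret

Call a reward *$(m,B,\varepsilon)$-estimable* if the following holds for every action $S$ and every outcome. From the feedback on a uniform $m$-subset of $S$, a randomized rule outputs a number in $[-B,B]$ whose mean is within $\varepsilon$ of the reward of $S$. We always take $B\ge1$.

**Lemma 10.** *Let $1\le n\le K$ be an integer and let $m(n)=\max\{n,\lceil\kappa/2\rceil\}$. Then $n^2/m(n)\le C\Lambda(n)$. Moreover, every $(m(n),B,\varepsilon)$-estimable reward with values in $[0,1]$ has minimax regret at most*

$$2\varepsilon T+Ce^{C\Lambda(n)}(B^2\log M)^{1/3}T^{2/3}.$$

*Proof.* Write $m=m(n)$. Let $W$ be a uniform action, $X=|S\cap W|$, and $\pi=\Pr(X\ge m)$. We have $\mathbb E\binom Xj=\binom Kj^2/\binom Nj\le\kappa^j/j!$.

If $n\le\kappa/2$, then $n^2/m\le2n^2/\kappa\le C\Lambda(n)$. Also $\mathbb EX^2\le2\kappa^2$, so the Paley–Zygmund inequality gives $\pi\ge1/8$.

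If $n>\kappa/2$, then $m=n\le C\Lambda(n)$. Also $\mathbb E\binom Xn\ge(\kappa/(en))^n$ and $\mathbb E\binom Xn^2\le\mathbb E4^X\le e^{3\kappa}$. Cauchy–Schwarz gives $\pi\ge(\kappa/(en))^{2n}e^{-3\kappa}\ge e^{-C\Lambda(n)}$.

Set $V=B^2/\pi$, $\gamma=(V\log M/T)^{1/3}$ and $\eta=\gamma^2/V$. We show that the regret is at most $2\varepsilon T+3\gamma T$. This is trivial if $\gamma>1$.

Otherwise, play a uniform action $W$ with probability $\gamma$. On such a round, for each $S$ with $|S\cap W|\ge m$, apply the rule to a uniform $m$-subset of $S\cap W$. By symmetry, this subset is uniform in $S$. Let $\hat r_t(S)$ be the output divided by $\gamma\pi$. In all other cases, set $\hat r_t(S)=0$. On the remaining rounds, play $S$ with probability proportional to $\exp(\eta\sum_{t'<t}\hat r_{t'}(S))$.

Conditionally on the past, each estimate has bias at most $\varepsilon$ and second moment at most $V/\gamma$. Also $\eta|\hat r_t(S)|\le\gamma/B\le1$. The exponential-weights potential argument, using $e^x\le1+x+x^2$ for $|x|\le1$, bounds the regret by

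$$2\varepsilon T+\gamma T+\frac{\log M}\eta+\frac{\eta TV}\gamma=2\varepsilon T+3\gamma T.\qquad\square$$

Every reward we consider is $(K,1,0)$-estimable. Hence the regret is always at most

$$Ce^{C\Lambda(K)}(\log M)^{1/3}T^{2/3}.\tag{5}$$

*Proof of Theorem 4.* A best approximant of $g$ is bounded by $2$. For $n\le K$, combine Lemmas 3 and 10. For $n>K$, use (5). □

### B.3 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* The upper bounds follow from Theorem 4 and (1).

For the lower bounds, take $s=\lfloor n/20\rfloor\ge\max\{2,n/40\}$. The degree-$n$ Taylor polynomial of $g_s$ at $K/2$ has error at most $(\pi s)^{n+1}/(n+1)!\le2^{-n}$. It is therefore a link, and its minimax regrets are within $2^{1-n}T$ of those of $g_s$. Apply Proposition 2, noting that $\Lambda(s)\ge\Lambda(n)/1600$. □

*Proof of Corollary 6.* Put $d=\Lambda^{-1}(\log T)$. Since $\log M\le2\Lambda(K)$, the hypothesis gives $1\le d\le\sqrt{2c}\,K$.

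The link $g_s/(2s)$ belongs to $\mathcal L$, and regret scales linearly with the link. Apply Proposition 2 with $s=\lceil Cd\rceil$ for semi-bandit feedback, and with $s=\lceil C\log T/\log(N/K)\rceil$ for aggregates. Both choices are at most $K$ when the constant in $T\le M^c$ is small enough. This gives the lower bounds.

Jackson's theorem gives $E_n(g)\le C/n$ on $\mathcal L$. In Theorem 4, take $n=\lfloor c'd\rfloor$, with $c'$ small enough that $e^{C\Lambda(n)}\le T^{1/12}$. The second term is then at most $CN^{1/3}T^{3/4}\le CT/d$. If $n<2$, the trivial bound $T$ suffices. In (1), take $n=\lfloor\log T/(2\log N)\rfloor$. The second term is then at most $CN^{1/2}T^{3/4}\le CT/n$. □

## C Top-Choice and MNL Rewards

### C.1 Estimating the first-ranked arm

**Lemma 11.** *Let $\ell\ge1$ be an integer and let $5\sqrt{K\ell}\le m\le K$. Suppose the arms are strictly ordered by $\prec$ and carry numbers $a_i\in[-1,1]$. The number carried by the first arm of $S$ is $(m,\,4Ke^{CK\ell/m},\,Ke^{-\ell})$-estimable.*

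*Proof.* Let $d=\lceil e\sqrt{K/\ell}\rceil$. The formula

$$F(K\sin^2\vartheta)=\frac{\sin^2(d\vartheta)}{d^2\sin^2\vartheta}$$

defines a polynomial of degree $d-1$. It satisfies $F(0)=1$ and $0\le F(z)\le\min\{1,\ell/(e^2z)\}$ on $(0,K]$. Put

$$p(z)=F(z)^\ell\prod_{j=1}^\ell(1-z/j).$$

The product has modulus at most $1$ on $[0,\ell]$ and at most $(ez/\ell)^\ell$ beyond. Thus $|p|\le1$ on $[0,K]$, $p(0)=1$, and $|p(j)|\le e^{-\ell}$ for $j=1,\dots,K$. The degree of $p$ is $\ell d\le4\sqrt{K\ell}\le m-1$.

Apply Lemma 3 to $p$, with population size $K-1$ and sample size $m-1$, to obtain $\phi$. Given the sample $R$, output

$$\frac Km\sum_{i\in R}a_i\,\phi\big((\mathbf 1\{j\prec i\})_{j\in R\setminus\{i\}}\big).$$

Its mean is $\sum_{i\in S}a_i\,p(\#\{j\in S:j\prec i\})$. Both claimed bounds follow. □

**Exponential clocks.** Under semi-bandit feedback, the learner can draw independent standard exponentials $\xi_i$ and order the observed arms by $\tau_i=\xi_i/v_i\in(0,\infty]$, breaking ties by index. The minimum over $S$ has the law of $\xi/z_S$, where $\xi$ is a standard exponential. Hence Lemma 11 applies to every function of the form

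$$z\mapsto\mathbb E\,b(\xi/z),\qquad b:(0,\infty]\to[-1,1].\tag{6}$$

### C.2 Proof of Theorem 7(i)

Take $n=\lceil5\sqrt{K\ell}\rceil$, so that $\Lambda(n)\le36\ell N/K$. Use Lemmas 10 and 11 if $n\le K$, and (5) otherwise. Since $K^2\log M\le N^3$, the regret is at most

$$2KTe^{-\ell}+CNe^{C\ell N/K}T^{2/3}.$$

Choose $\ell=\lfloor c(K/N)\log T\rfloor$ with $c$ small. If this value is zero, the claimed bound exceeds $T$.

For MNL rewards, use exponential clocks with $a_i=\rho_ie^{-\tau_i}$. The number carried by the first arm has mean $\sum_{i\in S}\rho_iv_i/(1+z_S)$, so the same argument applies. □

### C.3 Proof of Theorem 7(ii)

Let $d=\lceil8\log T/\log K\rceil$, which is at most $\sqrt K$ for large $K$. Arrange $2K$ of the arms in $K$ pairs. Under the null, $v$ is the indicator of a uniform $d$-subset $X$ of these arms. Let $A$ contain one uniformly chosen arm from each pair. Condition (a) holds because $g$ is increasing.

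Set $\psi_A=\pm(-1)^{z_A}\mathbf 1\{X\text{ contains no pair}\}$. The event has probability at least $1-\binom d2/(2K-1)\ge1/2$. Given the event, $z_A\sim\mathrm{Bin}(d,1/2)$. Thus $\psi_A$ has mean zero. Since $|\Delta_1^dg(0)|=1/(d+1)$, a suitable choice of sign gives (b) with $\delta=4^{-d}/2$.

Fix one value $A_0$ of $A$. For a set $U$ of $d$ pairs, let $f_U$ be $\psi_{A_0}$ times the indicator that $X$ meets exactly the pairs in $U$. These functions have disjoint supports and squared norms at most $1/\binom Kd$. Moreover,

$$\psi_A=\sum_U\chi_U(A)f_U,$$

where $\chi_U(A)$ is $-1$ raised to the number of pairs in $U$ on which $A$ and $A_0$ differ. The $\chi_U$ are orthonormal as functions of $A$, and $z_S$ takes at most $d+1$ values. So (2) gives (c) with

$$q=(d+1)\Big/\binom Kd\le2^dK^{-d/2}.$$

Because $T\le K^{d/8}$, we have $\sqrt{qT}\le16^{-d}$ for large $K$. Lemma 1 gives regret at least $4^{-d}T/8\ge T^{1-12/\log K}/32$. □

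## D The Characterization for Arbitrary Links

### D.1 Lower bound in Theorem 8

Let $L=\lceil C\log(KT)\rceil\le K/2$, with $C$ large enough that $L\ge48$. Write $\mathfrak R=\mathfrak R_{\rm SB}(g,T)$. The map $v\mapsto1-v$ shows that $\tilde g$ has the same minimax regret, so it suffices to treat $g$.

Fix $0<y\le K$. Put $\nu=L+y\le2K$, $n=n_L(y)<K$ and $J=[y/8,7y/8]$. Choose $p$ of degree at most $n$ minimizing

$$\varepsilon_1=\frac1{|J|}\int_J|g-p|.$$

By $L^1$–$L^\infty$ duality, there is a function $H$ supported on $J$ with $|H|\le1$ and $\int Hg=\varepsilon_1|J|$, which is orthogonal to all polynomials of degree at most $n$.

**Step 1: the environment.** Set $h=y/(8\nu)$ and

$$v_i=\theta/K+hB_iU_i\in[0,1].$$

Here $\theta$ is uniform on $[0,7y/8]$, the $B_i$ are Bernoulli with mean $\nu/(2K)$, the $U_i$ are uniform on $[0,1]$, and all are independent. The arms are exchangeable, so (a) holds for a uniform action $A$.

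Let $\Omega_A$ be the event $\sum_{i\in A}B_i\le\nu$, and set $\psi_A=H(z_A)\mathbf 1_{\Omega_A}$. Markov's and Chernoff's inequalities give $P_0(\Omega_A^c)\le\min\{1/2,e^{-\nu/6}\}$.

Condition on all $B_i$ and $U_i$. On $\Omega_A$, the sum $z_A$ is then uniform on an interval of length $7y/8$ containing $J$. Hence $\psi_A$ has mean zero, and (b) holds with $\delta=\varepsilon_1/3$.

**Step 2: the information.** Fix $S$. Let $\mathcal G$ be generated by $\theta$, all the $B_i$, and the $U_i$ with $i\in S$. It determines $v_S$. Given $\mathcal G$, the sum $z_A$ is a constant plus $h$ times a sum of $k=\sum_{i\in A\setminus S}B_i$ independent uniforms.

At least half of the arms lie outside $S$. Averaging over $A$ and the $B_i$, Maclaurin's inequality gives $\mathbb E2^{-k}\le(1-\nu/(8K))^K\le e^{-\nu/8}$. Thus $\Pr(k<\nu/12)\le e^{-\nu/16}$.

Suppose that $k\ge\nu/12$, so that $k-2\ge\nu/24$. With $\mathrm{sinc}\,x=\sin(x)/x$, Plancherel's theorem gives

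$$|\mathbb E_0[H(z_A)\mid\mathcal G]|\le\frac1{2\pi}\int|\hat H(\omega)|\,|\mathrm{sinc}(h\omega/2)|^k\,d\omega.\tag{7}$$

Always $|\hat H|\le|J|$. We gain a further factor $e^{-cL}$ at every frequency.

- If $|\omega|\le(n+1)/(2y)$, subtract from $e^{-i\omega z}$ its degree-$n$ Taylor polynomial at the center of $J$. Orthogonality gives $|\hat H(\omega)|\le|J|(3e/16)^{n+1}\le|J|e^{-L/2}$.
- Otherwise, $h|\omega|/2\ge x_0:=\sqrt{L/\nu}/32$. Since $x_0\le1$, we have $|\mathrm{sinc}\,x|\le e^{-x_0^2/6}$ for $|x|\ge x_0$. Therefore $|\mathrm{sinc}(h\omega/2)|^{k-2}\le e^{-cL}$.

Since $\int\mathrm{sinc}^2(h\omega/2)\,d\omega=2\pi/h$, the right side of (7) is at most $|J|e^{-cL}/h=6\nu e^{-cL}$. Adding the contributions of the two exceptional events, the left side of (c) is at most

$$2\big(36\nu^2e^{-2cL}+e^{-\nu/16}\big)+2e^{-\nu/6}.$$

This is at most $T^{-3}$ when the constant in $L$ is large. Lemma 1 now gives

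$$\varepsilon_1\le6(\mathfrak R+1)/T.\tag{8}$$

**Step 3: from average error to uniform error.** We use the top-order parity of Anonymous (2026). For $0\le x<x+Kt\le K$, let $v_i=x/K+tB_i$ with independent fair bits. Take $A$ uniform and $\psi_A=\pm\prod_{i\in A}(2B_i-1)$. Lemma 1 applies with $q=1/M\le2^{-K}\le T^{-3}$, and gives

$$2^{-K}|\Delta_t^Kg(x)|\le2(\mathfrak R+1)/T.\tag{9}$$

Let $f=g-p$, and fix $z\in[y/4,3y/4]$ and $j_0=\lfloor K/2\rfloor$. For $0<t\le y/(8K)$, all the points $z+(j-j_0)t$ with $0\le j\le K$ lie in $J$. We have $\Delta_t^Kp=0$ and $2^{-K}\binom K{j_0}\ge1/(K+1)$. Thus (9) implies

$$\frac{|f(z)|}{K+1}\le\frac{2(\mathfrak R+1)}T+\sum_{j\ne j_0}2^{-K}\binom Kj\,|f(z+(j-j_0)t)|.$$

Average over $t$. Each absolute value on the right averages to at most $(8K/y)\int_J|f|=6K\varepsilon_1$. By (8),

$$|f(z)|\le(K+1)(2+36K)\frac{\mathfrak R+1}T\le76K^2\,\frac{\mathfrak R+1}T.$$

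Taking suprema over $z$ and $y$ proves the lower bound. □

### D.2 Upper bound in Theorem 8

Fix an integer $L\ge1$. For $k\ge0$, put $y_k=(2/3)^kK$ and $n_k=n_L(y_k)\ge L$. Let $n=\lceil C_0\sqrt{KL}\rceil$, where $C_0$ is a sufficiently large universal constant. We prove that

$$\mathfrak R_{\rm SB}(g,T)\le2T\mathcal E_L(g)+CKTe^{-L}+CNe^{CLN/K}T^{2/3}.\tag{10}$$

The theorem follows by taking $L=\lfloor c(K/N)\log T\rfloor$, and is trivial if this value is zero. Note that $\Lambda(n)\le CLN/K$. If $n>K$, then (10) follows from (5), so assume $n\le K$.

**Step 1: a partition of unity.** Convolve $\mathbf 1_{(-\infty,1/2]}$ with $L+1$ centered uniform densities of half-width $1/(20(L+1))$, and call the result $\varphi$. It is nonincreasing, equals $1$ below $0.45$, equals $0$ above $0.55$, and satisfies $\varphi(x)+\varphi(1-x)=1$. Placing each derivative on a different density gives $|\varphi^{(j)}|\le(40L)^j$ for $j\le L$.

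The function $\chi(x)=\varphi(x)-\varphi(3x/2)$ is nonnegative and supported in $[0.3,0.55]$. By telescoping, $\sum_k\chi(z/y_k)=\varphi(z/K)$ for $z>0$.

**Step 2: polynomials in an exponential.** Let $p_k$ be a best degree-$n_k$ approximant to $x\mapsto g(y_kx)$ on $[1/4,3/4]$. It is bounded by $2$ there. Define

$$f_k(x)=\frac{\chi(x)p_k(x)}{e^{-x}(1-e^{-x})},\qquad F_k(w)=f_k(-\log w),$$

with both functions set to zero off the support of $\chi$.

Estimate (3), rescaled to $[1/4,3/4]$, bounds the derivatives of $p_k$ on $[0.3,0.55]$. The reciprocal of the denominator is analytic near that interval. Leibniz's rule therefore gives $|f_k^{(j)}|\le C(Cn_k)^j$ for $j\le L$.

Now use $w^L\partial_w^L=\prod_{j<L}(w\partial_w-j)$ and $w\partial_w=-\partial_x$. Since $w\ge1/2$ on the support, $|F_k^{(L)}|\le C(Cn_k)^L$. Jackson's theorem provides a polynomial $P_k$ of degree at most $Cn_k$ with $|F_k-P_k|\le e^{-L}$ on $[0,1]$. In particular, $|P_k|\le C$ there.

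Put $w_k=e^{-z/y_k}$ and $G_k(z)=w_k(1-w_k)P_k(w_k)$. For $z>0$, we have $\sum_kw_k(1-w_k)\le\sum_k\min\{z/y_k,y_k/z\}\le C$. Also $G_k(0)=0$. Hence, on $[0,K]$,

$$\Big|\varphi(z/K)g(z)-g(0)\mathbf 1\{z=0\}-\sum_kG_k(z)\Big|\le\varphi(z/K)\,\mathcal E_L(g)+Ce^{-L}.\tag{11}$$

**Step 3: the scales $y_k\ge L$ form one polynomial.** Take $\beta=\sqrt{y_k/K}\le1$. On the $\beta$-ellipse of $[0,K]$ we have $\mathrm{Re}\,z\ge-y_k$. Thus $|w_k|\le e$, and Bernstein's growth bound gives $|G_k|\le e^{Cn_k}$. Since $n_k\le\sqrt{2Ly_k}$ and $\beta n\ge C_0\sqrt{Ly_k}$, Bernstein's approximation bound gives

$$E_n(G_k)\le2\sqrt{K/y_k}\,e^{-L}.$$

These errors form a geometric series. So $\sum_{y_k\ge L}G_k$ is within $C\sqrt Ke^{-L}$ of a polynomial $P$ of degree at most $n$, with $|P|\le C\sqrt K$ on $[0,K]$.

**Step 4: the scales $y_k<L$ form one top-choice reward.** Here $n_k\le2L$, so $P_k(w)=\sum_ja_{kj}w^j$ has degree at most $CL$. Bernstein's growth bound and Cauchy's estimate on the unit circle give $|a_{kj}|\le e^{CL}$. Define $b(\infty)=g(0)$ and, for finite $t>0$,

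$$b(t)=\sum_{k:\,y_k<L}\ \sum_ja_{kj}\,\mathbf 1\{j+1<y_kt\le j+2\}.$$

For each $t$, at most $C\log(2L)$ terms are nonzero. Thus $|b|\le e^{C_1L}$ for a universal $C_1$ that does not depend on $C_0$. Since $\Pr(j+1<y_k\xi/z\le j+2)=w_k^{j+1}-w_k^{j+2}$,

$$\mathbb E\,b(\xi/z)=g(0)\mathbf 1\{z=0\}+\sum_{y_k<L}G_k(z).$$

**Step 5: the estimator.** Use a sample of size $m=m(n)$. Estimate $P(z_S)$ by Lemma 3. Estimate $\mathbb E\,b(\xi/z_S)$ by Lemma 11 and (6), applied to $e^{-C_1L}b$ with $\ell=\lceil(C_1+1)L\rceil$. This is permitted when $C_0$ is large. After rescaling, its bias is at most $Ke^{-L}$.

By (11), the sum of these two estimators approximates $\varphi(z_S/K)g(z_S)$. Repeating the construction for $\tilde g$ and the outcomes $1-v_i$ approximates $\varphi(1-z_S/K)g(z_S)$. The two weights sum to one. Therefore the reward is

$$\big(m,\ CKe^{CLN/K},\ \mathcal E_L(g)+CKe^{-L}\big)\text{-estimable}.$$

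Lemma 10 gives (10). □

### D.3 Proof of Corollary 9

Assume statement 1, and let $1\le L\le K/2$. Let $C$ be the constant in the lower bound of Theorem 8. If $e^{L/C}\ge2K$, apply that bound with $T=\lfloor e^{L/C}/K\rfloor$. It gives $\mathcal E_L(g_K)\le76K^2(K^aT^{-b}+T^{-1})$, which has the required form. Otherwise, $\mathcal E_L(g_K)\le1\le2Ke^{-L/C}$.

Assume statement 2. Since $\Lambda(K)\le N$, bound (5) gives regret $CT^{5/6}$ once $\log T\ge CN$. For smaller $T$,

$$\min\{\lfloor c(K/N)\log T\rfloor,\lfloor K/2\rfloor\}\ge c_r\log T-1,$$

where $c_r>0$ depends only on $r$. Statement 1 follows from the upper bound in Theorem 8 and the monotonicity of $\mathcal E_L$. □

### D.4 The examples

**Square root and capped sum.** The link $\sqrt{z/K}$ is analytic and bounded by $2$ on the discs of radius $0.4y$ about $y/2$ and $K-y/2$. Bernstein's bound gives $\mathcal E_L\le Ce^{-cL}$.

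The link $\min\{2z/K,1\}$ has a corner at the center of the window with $y=K$. The classical estimate $E_n(|x|;[-1,1])=\Theta(1/n)$ gives $\mathcal E_L\ge c/K$ for all $L\le K/2$, so statement 2 fails. The same estimate gives $E_n=\Theta(1/n)$ for both links, using $z=Kx^2$ for the square root.

**Probit.** On the window of scale $y$, take $\beta=\sqrt{L/(L+y)}$. On the corresponding ellipse, $|\mathrm{Im}\,x|\le0.3\sqrt L$, so $|\Phi(x)|\le Ce^{L/2}$. Also $\beta n_L(y)\ge L-1$. Bernstein's bound gives $\mathcal E_L\le C\sqrt Ke^{-L/2}$.

**Logistic.** Let $p$ be a best approximant of degree $n=n_L(K)\le\sqrt{2KL}$ on $I=[K/4,3K/4]$, with error $\varepsilon\le1$. Choose $\beta$ with $\sinh\beta=8\pi/\sqrt K$. The $\beta$-ellipse of $I$ lies in the strip $|\mathrm{Im}\,x|\le2\pi$.

The function $(1+x^2/\pi^2)(g-p)$ is analytic on this ellipse and is bounded there by $CKe^{\beta n}\le CKe^{C\sqrt L}$. On $I$ it is bounded by $CK\varepsilon$. At $x=i\pi$ its modulus is $2/\pi$.

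That point lies on the boundary of the $\beta'$-ellipse with $\sinh\beta'=4\pi/\sqrt K$, and $\beta'\le2\beta/3$ for large $K$. The ellipse parameter is harmonic off $I$, so the maximum principle gives

$$2/\pi\le CK\varepsilon^{1/3}e^{C\sqrt L}.$$

Hence $\mathcal E_L\ge cK^{-3}e^{-C\sqrt L}$. This violates statement 2 at $L=\lfloor K/2\rfloor$ for large $K$. □
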